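\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Lemma}[Definition]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[2][]{\lVert#2\rVert_{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Non-Approximability of Inverse Problems on Digital Hardware: A Proof with One Matrix Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basis pursuit and square-root lasso are standard methods for reconstructing data from measurements. Boche, Fono, and Kutyniok showed that, for small relaxation parameters, no Banach-Mazur computable function approximates their minimizers with uniform error below $1/4$ and $1/8$, respectively. We give a self-contained proof of this theorem that takes less than a page. It uses sampling operators with a single non-zero entry, for which both problems are scalar, and its only external ingredient is the undecidability of the halting problem. The same argument improves the two bounds to $\infty$ and $1/(2\lambda)$, where $\lambda$ is the lasso parameter.
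\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ince} Turing's work of 1936 \cite{Turing} it has been known that some precisely posed questions cannot be answered by any algorithm. The basic example is whether a given program halts. Such questions also enter numerical mathematics, because a digital computer knows a real input only through approximations. From these it cannot always tell whether a number is zero or merely very small, and a task that depends on this distinction may be as hard as the halting problem.

\subsection{Inverse Problems on Digital Hardware}

Reconstruction from incomplete measurements is such a task. Boche, Fono, and Kutyniok \cite{BFK} studied two of its standard formulations, basis pursuit and square-root lasso, in order to determine what deep learning can achieve on digital hardware. Their main theorem states that a map which takes the sampling operator and the measurements to a point uniformly close to a minimizer is never Banach-Mazur computable. This notion of computability is very permissive, so the theorem applies to trained neural networks and classical solvers alike, as long as the output is a function of the input.

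\subsection{Contributions}

The proof in \cite{BFK} combines a general non-approximability lemma, whose proof takes several pages, with a description of solution sets imported from \cite{CAH} and an embedding into higher dimensions. We address the following question:
\begin{center}
\textit{How little of the structure of an inverse problem is needed to prove this theorem?}
\end{center}
One matrix entry suffices. If the sampling operator has a single non-zero entry $a$, then the basis pursuit minimizer has a pole at $a=0$, and the lasso minimizer jumps at $a=\lambda$. This simplifies both halves of the argument.
\begin{itemize}
\item The optimization problems have one unknown. They are solved by finding the point of a disc closest to the origin and by the triangle inequality. No description of non-unique solutions is needed, and all dimensions are treated at once.
\item The computability argument concerns one real function $f$. We apply it to $f(t)-f(-t)$, which vanishes at $t=0$ whatever the solver does there. Hence we need no separated sets of solutions and no case distinction on the solution chosen at the limit input.
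\end{itemize}

\subsection{Related Work}

Lower bounds on the accuracy of algorithms for basis pursuit and lasso are due to Bastounis, Hansen, and Vla\v{c}i\'c \cite{BHV} and to Colbrook, Antun, and Hansen \cite{CAH}. Their results cover randomized algorithms and well-conditioned inputs. The basic mechanism, which \cite{BFK} carries over to the Banach-Mazur setting, is a tie between two columns of the sampling operator. Our main proof does not use it, but we borrow it for the supplementary Remark~\ref{rm:feasible}.

Lee, Boche, and Kutyniok \cite{LBK} later gave a general criterion for the non-approximability of optimizers. It involves a computable path between two parameter regions with separated optimizers and a decidability hypothesis. The use of a path and the error threshold of half the jump, both of which occur below, appear there. An infinite lower bound on the error was obtained for the pseudoinverse in \cite{BFKpinv}. Our treatment of basis pursuit reflects the same phenomenon, namely the unboundedness of $a\mapsto 1/a$. The jump of the scalar lasso is the familiar threshold of an exact penalty; see \cite{BBH} for a general study of the sensitivity of square-root lasso.

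Finally, Mazur proved that Banach-Mazur computable functions are continuous on the computable reals \cite{Mazur}; see also \cite{AB}. Lemma~\ref{lm:jump} is a special case of this fact. Its proof uses the classical device of encoding a halting time in a small number, as does \cite{BFK}. We claim no novelty for the lemma and prove it so that nothing is delegated to Mazur's theorem. Our contribution is the reduction of the theorem of \cite{BFK} to this case by scalar instances.

\subsection{Impact}

The short proof shows that the barrier in \cite{BFK} does not depend on undersampling or on competition between columns, since it is present for one equation in one unknown. It also determines exactly how large the ball of admissible sampling operators must be, whereas \cite{BFK} requires a sufficiently large radius.

\subsection{Outline}

Sections~\ref{sec:prelim} and~\ref{sec:inv} fix the definitions. Section~\ref{sec:main} contains the theorem and its complete proof, and Section~\ref{sec:disc} examines its hypotheses.

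\section{Preliminaries from the Theory of Computation}\label{sec:prelim}

We use the same notions as \cite{BFK}; see \cite{PR} for background.

\begin{Definition}\label{def:seq}
A real sequence $(x_n)_{n\in\N}$ is \textit{computable} if some algorithm, given $n,k\in\N$, returns a rational number $q_{n,k}$ with $|x_n-q_{n,k}|\le 2^{-k}$. A sequence of complex vectors or matrices is \textit{computable} if the real and imaginary parts of each entry form computable sequences.
\end{Definition}

\begin{Definition}
A function is \textit{Banach-Mazur computable} if it takes each computable sequence in its domain to a computable sequence.
\end{Definition}

Constant rational sequences are computable, and so are sums and differences of computable sequences. The only further fact we need is the undecidability of the halting problem \cite{Turing,Soare}: there is a Turing machine $M$ such that no algorithm decides, given $n\in\N$, whether $M$ halts on input $n$.

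\section{Inverse Problems}\label{sec:inv}

Let $A\in\C^{m\times N}$ be a sampling operator and $y\in\C^m$ a vector of measurements. For parameters $\varepsilon,\lambda>0$, the solution sets of \textit{basis pursuit} and \textit{square-root lasso} are
\begin{align}
\Xi_{\mathrm{bp},\varepsilon}(A,y)&=\argmin_{x\in\C^N}\ \norm[\ell_1]{x}\quad\text{subject to}\quad\norm[\ell_2]{Ax-y}\le\varepsilon,\tag{bp}\label{eq:bp}\\
\Xi_{\mathrm{la},\lambda}(A,y)&=\argmin_{x\in\C^N}\ \lambda\norm[\ell_1]{x}+\norm[\ell_2]{Ax-y}.\tag{la}\label{eq:la}
\end{align}
Let $S$ be either of these set-valued maps. An input $(A,y)$ is \textit{feasible} if $S(A,y)\neq\emptyset$, which is always the case for \eqref{eq:la}. A \textit{single-valued restriction} of $S$ selects one element of $S(A,y)$ for each feasible input. Writing $\norm{A}$ for the spectral norm, we set
\[
\Omega_K=\{(A,y)\text{ feasible}:\ \norm{A}\le K,\ \norm[\ell_2]{y}\le 1\}
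\]
and measure the error of a $\C^N$-valued function $\Xi$ by
\[
\err_K(\Xi,S)=\sup_{(A,y)\in\Omega_K}\ \inf_{x\in S(A,y)}\norm[\ell_2]{\Xi(A,y)-x}.
\]
We denote standard basis vectors by $e_1,e_2,\dots$ and the first coordinate of $\Xi$ by $\Xi_1$.

\section{Main Result}\label{sec:main}

We state the result with the constants that the proof provides.

\begin{Theorem}\label{thm:main}
Let $m,N\ge1$, and let $\Xi:\C^{m\times N}\times\C^m\to\C^N$ be Banach-Mazur computable.
\begin{enumerate}
\item[(i)] For every real $\varepsilon\in(0,1)$ and every $K>0$, we have $\err_K(\Xi,\Xi_{\mathrm{bp},\varepsilon})=\infty$.
\item[(ii)] For every rational $\lambda>0$ and every $K>\lambda$, we have $\err_K(\Xi,\Xi_{\mathrm{la},\lambda})\ge 1/(2\lambda)$.
\end{enumerate}
\end{Theorem}

The distance to a selected minimizer is at least the distance to the solution set, and $1/(2\lambda)>2/5>1/8$ for $\lambda<5/4$. The main theorem of \cite{BFK} is therefore a special case.

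\begin{Corollary}[{\cite[Theorem IV.1]{BFK}}]\label{cor:BFK}
Let $N\ge2$, $m<N$, $\varepsilon\in(0,1/4)$, and $\lambda\in(0,5/4)\cap\Q$. Let $\Xi^s_{\mathrm{bp},\varepsilon}$ and $\Xi^s_{\mathrm{la},\lambda}$ be arbitrary single-valued restrictions of the two solution maps. A function $\Xi:\C^{m\times N}\times\C^m\to\C^N$ is not Banach-Mazur computable if
\[
\sup_{(A,y)\in\Omega_K}\norm[\ell_2]{\Xi^s_{\mathrm{bp},\varepsilon}(A,y)-\Xi(A,y)}<\frac14\quad\text{for some }K>0,
\]
or if
\[
\sup_{(A,y)\in\Omega_K}\norm[\ell_2]{\Xi^s_{\mathrm{la},\lambda}(A,y)-\Xi(A,y)}<\frac18\quad\text{for some }K>\lambda.
\]
\end{Corollary}

\begin{Remark}
The statement in \cite{BFK} assumes $K\ge C_{\mathrm{bp}}$ and $K\ge C_{\mathrm{la}}$, respectively, for sufficiently large constants. Thus any $C_{\mathrm{bp}}>0$ and any $C_{\mathrm{la}}>\lambda$ will do. Theorem~\ref{thm:main} also contains the version for the distance to the whole solution set \cite[Corollary IV.3]{BFK}.
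\end{Remark}

\subsection{Proof of Banach-Mazur Non-Approximability}

\subsubsection{Architecture of the Proof}
We first show that the values of a Banach-Mazur computable function on the two sides of a point cannot stay a fixed distance apart. We then vary one entry of the sampling operator and find that an accurate solver would have such a gap.

\subsubsection{Non-Approximability Lemma}
The halting problem enters only through the following statement.

\begin{Lemma}\label{lm:jump}
Let $r>0$ be rational and $\delta>0$. If $f:[-r,r]\to\R$ satisfies $f(t)-f(-t)\ge\delta$ for all $t\in(0,r]$, then $f$ is not Banach-Mazur computable.
\end{Lemma}

\begin{proof}
Let $T(n)$ be the least $j\ge1$ such that $M$ halts on input $n$ within $j$ steps, or $T(n)=\infty$ if there is none. Put $t_n=r/T(n)$, where $r/\infty=0$. Running $M$ for $j$ steps yields the rational number $r/\min\{T(n),j\}$, which is within $r/j$ of $t_n$. Hence $(t_n)_{n\in\N}$ is computable.

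If $f$ were Banach-Mazur computable, then $d_n=f(t_n)-f(-t_n)$ would be a computable sequence, with rational approximations $q_{n,k}$ as in Definition~\ref{def:seq}. We have $d_n\ge\delta$ if $M$ halts on $n$, and $d_n=0$ otherwise. Fix $k$ with $2^{-k}<\delta/2$. Then $M$ halts on $n$ if and only if $q_{n,k}>2^{-k}$. This decides the halting problem, a contradiction.
\end{proof}

\subsubsection{Construction of the Inputs}
Let $E\in\C^{m\times N}$ have the entry $1$ in position $(1,1)$ and zeros elsewhere. We use the inputs $(aE,e_1)$ with $a\in\R$, and note that $\norm{aE}=|a|$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The residual $\norm[\ell_2]{aEx-e_1}=|ax_1-1|$ depends only on $x_1$, so in both problems every minimizer has the form $x_1e_1$. The function
\[
g(a)=\re\Xi_1(aE,e_1),\qquad a\in\R,
\]
is Banach-Mazur computable because $\Xi$ is. Let $\eta$ denote the error in (i) or (ii). Whenever $|a|\le K$ and there is a unique minimizer $x_1e_1$, we have $|g(a)-\re x_1|\le\eta$.

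(i) The constraint says that $ax_1$ lies in the closed disc of radius $\varepsilon$ about $1$. The unique point of least modulus in this disc is $1-\varepsilon$. Thus, for $a\neq0$, the unique minimizer has $x_1=(1-\varepsilon)/a$. If $\eta<\infty$, choose a rational $r\in(0,K]$ with $(1-\varepsilon)/r>\eta$. Then
\[
g(t)-g(-t)\ \ge\ \frac{2(1-\varepsilon)}{r}-2\eta\ >\ 0\qquad\text{for all }t\in(0,r],
\]
which contradicts Lemma~\ref{lm:jump}.

(ii) For $a>0$ and $z=ax_1$, the objective at $x_1e_1$ is
\[
\frac{\lambda}{a}|z|+|z-1|\ \ge\ \min\Big\{\frac{\lambda}{a},1\Big\}\big(|z|+|z-1|\big)\ \ge\ \min\Big\{\frac{\lambda}{a},1\Big\}.
\]
Equality holds throughout exactly at $z=1$ if $a>\lambda$, and exactly at $z=0$ if $a<\lambda$. Thus the unique minimizer has $x_1=1/a$ in the first case and $x_1=0$ in the second. If $\eta<1/(2\lambda)$, choose a rational $r\in(0,\lambda)$ with $\lambda+r\le K$ and $1/(\lambda+r)>2\eta$. Then
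\[
g(\lambda+t)-g(\lambda-t)\ \ge\ \frac{1}{\lambda+r}-2\eta\ >\ 0\qquad\text{for all }t\in(0,r].
\]
Since $\lambda$ is rational, $t\mapsto g(\lambda+t)$ is Banach-Mazur computable. This again contradicts Lemma~\ref{lm:jump}.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main}, and hence of Corollary~\ref{cor:BFK}, is complete. The following remarks are not needed for it.

\subsection{The Role of the Hypotheses}

\begin{Remark}[Sharpness]
The conditions $\varepsilon<1$ and $K>\lambda$ are necessary. If $\varepsilon\ge1$, then $x=0$ solves \eqref{eq:bp} on all of $\Omega_K$. If $K\le\lambda$, then $x=0$ solves \eqref{eq:la} on all of $\Omega_K$, because
\[
\lambda\norm[\ell_1]{x}+\norm[\ell_2]{Ax-y}\ \ge\ \norm[\ell_2]{Ax}+\norm[\ell_2]{Ax-y}\ \ge\ \norm[\ell_2]{y}.
\]
Moreover, comparison with $x=0$ shows that every lasso minimizer satisfies $\lambda\norm[\ell_1]{x}\le\norm[\ell_2]{y}$. The zero map therefore has error at most $1/\lambda$ for every $K$, so the bound in (ii) is optimal up to a factor of two.
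\end{Remark}

\begin{Remark}[Solvers defined only on feasible inputs]\label{rm:feasible}
As in \cite{BFK}, the function $\Xi$ is defined on all inputs. The proof of (i) evaluates it at the infeasible input $(0,e_1)$, but assumes no accuracy there. For $N\ge2$, statement (i) remains true if $\Xi$ is defined and Banach-Mazur computable only on $\Omega_K$. To see this, we apply Lemma~\ref{lm:jump} to a tie between two columns, as in \cite{BHV,CAH,BFK}.

Suppose that the error $\eta$ is finite, and choose a rational $r\in(0,K/3]$ with $(1-\varepsilon)/(2r)>2\eta$. For $|t|\le r$, let $A_t$ have first row $(r+t,r,0,\dots,0)$ and zeros elsewhere. Then $(A_t,e_1)\in\Omega_K$, and every $x$ that meets the constraint satisfies
\[
1-\varepsilon\ \le\ \re\big((r+t)x_1+rx_2\big)\ \le\ (r+t)|x_1|+r|x_2|\ \le\ \max\{r+t,r\}\,\norm[\ell_1]{x}.
\]
A suitable multiple of $e_1$ or $e_2$ meets the constraint and gives equality throughout, so every minimizer gives equality as well. For $t<0$ this forces $x_1=0$. For $t>0$ it forces $x_2=0$ and $\re x_1=(1-\varepsilon)/(r+t)$. Hence $f(t)=\re\Xi_1(A_t,e_1)$ satisfies $f(t)-f(-t)\ge(1-\varepsilon)/(2r)-2\eta>0$ on $(0,r]$, contradicting Lemma~\ref{lm:jump}.
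\end{Remark}

\subsection{Summary and Outlook}

The non-approximability theorem of \cite{BFK} follows from a pole and a jump in two scalar problems. Like that theorem, our result concerns the absolute error on a full ball of inputs. In particular, the infinite bound for basis pursuit relies on sampling operators of arbitrarily small norm, whose minimizers are large. That a positive error persists on suitable classes of well-conditioned inputs is a separate result of \cite{BHV,CAH,BFK}, which we have not reproved. We also leave open the exact error threshold for square-root lasso with $K>\lambda$, which lies between $1/(2\lambda)$ and $1/\lambda$.

\end{document}
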